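# A Square-Root Law for Shared Liquidity in Intent-Based Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an intent market, solvers compete in a Dutch auction to fill a user's order with liquidity found elsewhere. The standard model gives them independent prices, although solvers who use the same venue see the same price. We ask what such sharing does to the auction. In our model, each solver is connected to one of $m$ venues uniformly at random and sees only its own price. Venue prices are i.i.d., with a finite mean and a density above the public price. Symmetric equilibria exist, and in all of them solvers randomize their bids. Our main result fixes the number of potential solvers and their entry probability, and lets $m\to\infty$. In every symmetric equilibrium, sharing raises the user's expected price by $C/\sqrt m+o(1/\sqrt m)$, for an explicit $C>0$. In a second-price auction the change is only $O(1/m)$. A positive fraction of the gain survives costly entry when the cost distribution is smooth. If instead $m$ is fixed and entry costs have a positive, finite density at zero, the expected number of entrants among $n$ potential solvers is only $m(\log n-\log\log n)+O(1)$.

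## 1 Introduction

Intent-based markets let a user announce a trade and leave its execution to third parties called *solvers*. In UniswapX, for example, solvers bid for the order in a Dutch auction, and a public pool supplies a fallback price. Chitra, Kulkarni, Pai and Diamandis [CKPD24] model this as a first-price auction in which each solver draws an independent price. They find that entry costs leave $O(\sqrt n)$ of $n$ potential solvers in the market for exponential prices, and $O(n^{1/3})$ for uniform prices. They also find that the user can be hurt when solvers crowd the same external markets, an effect they model as a higher cost of effort.

**Shared liquidity.** Crowding has a more direct consequence, which that model leaves out. Two solvers who use the same pool or market maker have the *same price*. Each solver must then bid knowing that a rival may be an exact copy of itself. How does this change the Dutch auction, and does it help or hurt the user?

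If two given solvers share a venue with probability $1/m$, the joint distribution of prices moves by $O(1/m)$ in total variation. One might expect the user's price to move by the same order, as it does in truthful mechanisms (compare [MMPT23]). We show that it rises by order $1/\sqrt m$.

**Auctions with dependent values.** For affiliated values with a joint density, Milgrom and Weber [MW82] show that the second-price auction raises at least as much revenue as the Dutch auction. Shared prices have no joint density, and we obtain the opposite ranking when sharing is rare. Fang and Morris [FM06] give two-bidder examples, with signals about the rival's value, in which either ranking can occur. Randomization against a possibly present, identical rival goes back to Varian [Var80] and Burdett and Judd [BJ83]. Here a continuum of such games, one for each price, interact through overlapping bids. Mamageishvili et al. [MSSS24] study blockchain searchers who find the same opportunities, but use the core and dominant-strategy mechanisms.

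**Small perturbations.** A smooth asymmetry of size $\epsilon$ between independent bidders disturbs revenue equivalence only at order $\epsilon^2$ [FGS04]. On the other hand, small failures of optimization can have square-root effects [AY85]. Such effects are known for approximate equilibria of Bertrand games [BM04] and of complete-information first-price auctions [Agr26]. Our result concerns exact equilibria with private information. It determines the sign and the constant of the effect for all symmetric equilibria at once.

**This paper.** We study symmetric equilibria under the assumptions of §2, and obtain three sets of results.

1. *Any amount of sharing (§2).* Solvers randomize at almost every positive price, and earn strictly less than in a second-price auction with the same entry. With two potential solvers, the user weakly prefers the Dutch auction. With three or more, this can fail.
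2. *Rare sharing (§3).* For any fixed number of potential solvers and fixed entry probability, the user gains $C/\sqrt m+o(1/\sqrt m)$. The constant is an explicit average involving the bid shading of the independent model.
3. *Costly entry (§4).* Under mild conditions on entry costs, an explicit positive fraction of the gain remains. With a fixed set of venues, entry is logarithmic in $n$.

In §5 we deduce that, for regular price distributions and large $m$, a Dutch auction with a price floor beats every dominant-strategy, ex post individually rational mechanism.

## 2 An auction model with shared venues

A user sells one unit of a token. We measure all prices as improvements over the public price, so a venue that offers no improvement has price $0$. There are $m\ge2$ venues, whose prices are i.i.d. with CDF
$$F(p)=F(0)+\int_0^p f(s)\,ds,\qquad p\ge0 .$$
Throughout, $F(0)<1$ and the mean $\mu$ is finite.

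There are $n\ge2$ risk-neutral potential solvers. Independently of everything else, each is assigned a uniformly random venue and enters with probability $q\in(0,1]$. We make $q$ endogenous in §4. An entrant observes only the price $p$ of its venue. It abstains if $p=0$, and otherwise bids some $b\in[0,p]$. As in [CKPD24], we treat the Dutch auction as a first-price auction. The highest bidder earns $p-b$, the user receives $b$, and ties are broken uniformly.

A strategy is a measurable family of bid CDFs $H(\cdot\mid p)$. An *equilibrium* always means a symmetric Bayes–Nash equilibrium: for $F$-almost every $p>0$, $H(\cdot\mid p)$ is concentrated on best responses.

Let $R$ be the user's expected price, $V$ the winner's expected venue price (zero if nobody bids), and $S$ an entrant's expected profit. Then $R=V-nqS$. A superscript $\mathrm{II}$ denotes the same quantities in the truthful second-price auction.

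**The independent benchmark.** Write $F_q=1-q+qF$. With independent prices, the bid shading, the entrant's profit and the user's price are
$$\sigma(p)=\frac{\int_0^pF_q^{\,n-1}}{F_q(p)^{n-1}},\qquad S_\infty(q)=\int_0^\infty(1-F)F_q^{\,n-1},\qquad R_\infty(q)=\int_0^\infty(1-F_q^{\,n})-nqS_\infty(q).\tag{1}$$
We set $\sigma(p)=0$ if $F_q(p)=0$.

### 2.1 Dutch auctions with shared venues

Fix one entrant and a strategy for its rivals. Let $A_j(b)$ be the probability that exactly $j$ entering rivals share its venue and that no bid from another venue exceeds $b$. This does not depend on the entrant's own price. Put $A=A_0$ and
$$\Psi(h,b)=\sum_{j=0}^{n-1}A_j(b)h^j,\qquad 0\le h\le1 .$$
At price $p$, the probability that no rival bids above $b$ is $\Psi(H(b\mid p),b)$. Since $A_{n-1}=\gamma:=(q/m)^{n-1}$,
$$\Psi(h',b)-\Psi(h,b)\ge\gamma\,(h'^{\,n-1}-h^{n-1})\qquad\text{for }h'\ge h.\tag{2}$$
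Rivals never bid above their prices, so
$$(1-q/m)^{n-1}F(b)^{\min(n,m)-1}\le A(b)\le(1-q/m)^{n-1}.\tag{3}$$
For the same reason, an entrant can secure $\underline U(p)=2^{1-n}\max_{b\ge0}(p-b)F(b)^{n-1}$. This is positive for $F$-almost every $p>0$.

**Theorem 1.** *An equilibrium exists. In every equilibrium the functions $A_j$ are continuous, and the following hold for $F$-almost every $p>0$. The distribution $H(\cdot\mid p)$ has no atoms, every bid in its support is optimal, and the interim profit is*
$$U(p)=\max_{b\ge0}\,(p-b)A(b).\tag{4}$$
*Moreover,*
$$H(b\mid p)=\min_{b'\ge b}\eta(p,b'),\qquad \eta(p,b):=\max\{h\in[0,1]:(p-b)\Psi(h,b)\le U(p)\}.\tag{5}$$

*Proof.* Existence is proved in Appendix A. Consider a price $p$ that best responds and has $\underline U(p)>0$. Suppose $H(\cdot\mid p)$ has an atom of mass $\alpha$ at $b$. Then $b$ is optimal, so $b<p$. With probability at least $\gamma\alpha^{n-1}$, all rivals bid exactly $b$. A slightly higher bid is therefore strictly better, a contradiction.

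It follows that the $A_j$ are continuous and that ties have probability zero. The payoff $(p-b)\Psi(H(b\mid p),b)$ is continuous in $b$, so it is maximal on the whole support. For $b\le p$ it is at least $(p-b)A(b)$, with equality at the lowest point of the support. This proves (4).

Optimality gives $H(b\mid p)\le H(b'\mid p)\le\eta(p,b')$ for $b'\ge b$. If $H(b\mid p)<1$, take $b'$ to be the first support point at or above $b$. Both inequalities are then equalities, the second by (2). This proves (5). ∎

We call a price *typical* if these conclusions hold for it. Equation (4) has a simple interpretation. A solver's lowest bid loses to all of its copies, so its profit is the best it could do by conceding to them.

**Interim profits.** Define $U(s)$ by (4) for every $s\ge0$, and let $\ell(s)$ be the largest maximizer in $[0,s]$. The objective has increasing differences, so $\ell$ is nondecreasing. By (5), $\ell(p)$ is the lowest point of the support for typical $p$. The function $U$ is convex with subgradient $A(\ell(s))$, and $U(0)=0$. Hence
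$$U(p)=\int_0^pA(\ell(s))\,ds .$$

The second-price interim profit is $\int_0^pB(s)\,ds$. Here $B(s)$ is the probability that no entering rival shares the venue and none has a price above $s$. Rivals with prices above $s$ almost surely bid above $\ell(s)$. Therefore
$$\delta(s):=B(s)-A(\ell(s))$$
is the probability that no entering rival shares the venue, none has a price above $s$, and yet one of them bids above $\ell(s)$. In particular $\delta\ge0$, and
$$S^{\mathrm{II}}-S=\int_0^\infty(1-F)\,\delta,\qquad R-R^{\mathrm{II}}=nq\,(S^{\mathrm{II}}-S)-(V^{\mathrm{II}}-V).\tag{6}$$

### 2.2 Comparison with the second-price auction

**Theorem 2.** *Compare the two auctions at the same entry probability.*

1. *In every equilibrium, $S<S^{\mathrm{II}}$.*
2. *If $n=2$, then $R\ge R^{\mathrm{II}}$ in every equilibrium.*
3. *For each $n\ge3$ and $m\ge3$, there are $F$ and $q$ for which $R<R^{\mathrm{II}}$ in every equilibrium.*

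*Proof.* Suppose the first claim fails. By (6), $\delta(s)=0$ for almost every $s$ with $F(s)<1$. With positive probability, all rivals enter at one common venue other than the fixed entrant's. So for each such $s$, $F$-almost every price $p\in(0,s]$ bids at most $\ell(s)$. Using a countable dense set of such $s$, we find that $F$-almost every $p>0$ bids within $[\ell(p),\ell(p+)]$. This is a single point for all but countably many $p$, contradicting Theorem 1.

For the second claim, write
$$V^{\mathrm{II}}-V=\int_0^\infty\Pr(\text{winner's price}\le s<\text{highest entrant price})\,ds .$$
When $n=2$, this event requires one entrant with a price above $s$, and a rival at another venue who has a price at most $s$ and bids above $\ell(s)$. Its probability is at most $2q(1-F(s))\delta(s)$. Now apply (6).

The third claim is proved in Appendix C. ∎

Randomization thus lowers the solvers' profits, but it also sends some orders to the wrong solver. We next show that the first effect dominates when sharing is rare.

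## 3 The square-root law

**Theorem 3.** *Fix $n$ and $F$. Let $m\to\infty$ along any sequence with $q=q_m\to q_0\in(0,1]$, and choose any equilibrium for each $m$. Then*
$$R=R_\infty(q)+\frac{C}{\sqrt m}+o(m^{-1/2}),\qquad S=S_\infty(q)-\frac{C}{nq_0\sqrt m}+o(m^{-1/2}),$$
*where, with $\sigma$ evaluated at $q_0$,*
$$C=\frac{2\sqrt2}{3}\,n(n-1)\,q_0^2\int_0^\infty(1-F)\,F_{q_0}^{\,n-2}\sqrt{\sigma f}\ \in(0,\infty).\tag{7}$$
*In contrast, $R^{\mathrm{II}}-R_\infty(q)$, $S^{\mathrm{II}}-S_\infty(q)$ and $V^{\mathrm{II}}-V$ are all $O(1/m)$.*

**Interpretation.** Let $P_{(2)}$ be the second-highest entrant price in the independent model, taken to be zero if fewer than two solvers enter. Then $R_\infty=\mathbf E[P_{(2)}]$, and (7) says that
$$\frac C{\sqrt m}=\frac23\,\mathbf E\big[\varepsilon(P_{(2)});\,P_{(2)}>0\big],\qquad \varepsilon(p)=\sqrt{\frac{2\sigma(p)}{m f(p)}} .$$
Informally, bidding as if one's price were $\varepsilon$ higher costs order $\varepsilon^2$, while beating a possible copy is worth order $1/m$. A solver therefore randomizes over a price window of width $\varepsilon(p)$. Its profit is set by the bottom of that window, which turns out to lie $\frac23\varepsilon(p)$ below its true price.

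**Uniform distribution.** For uniform prices on $[0,1]$ and $q=1$, we have $\sigma(p)=p/n$, so
$$C=\frac{8\sqrt{2n}\,(n-1)}{3(4n^2-1)} .$$
With two solvers,
$$R=\frac13+\frac{16}{45\sqrt m}+o(m^{-1/2}),\qquad R^{\mathrm{II}}=\frac13+\frac1{6m}.$$

### 3.1 Bounds on equilibrium bids

**Collisions.** Let $G(b)=F(0)+\int H(b\mid p)f(p)\,dp$ be the probability that an entrant does not bid above $b$. It is continuous, with $G(0)=F(0)$ and $G\ge F$. Put $G_q=1-q+qG$.

The probability that some two potential solvers are assigned the same venue is at most $\tau=n(n-1)/(2m)$. Conditional on no such collision, prices and bids are independent across solvers. Hence
$$|\Psi(h,b)-G_q(b)^{n-1}|\le\tau,\qquad 0\le\Psi(h,b)-A(b)\le\tau,\qquad |B(s)-F_q(s)^{n-1}|\le\tau .\tag{8}$$
Apply the same reasoning to the $n-2$ remaining rivals in $A_1$, and note that $A_j=O(m^{-2})$ for $j\ge2$. This gives, uniformly in $h$ and $b$,
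$$\Psi(h,b)-A(b)=\frac{(n-1)q}{m}\,G_q(b)^{n-2}\,h+O(m^{-2}).\tag{9}$$

**Two inequalities.** For typical $p$, define
$$I(p,b)=(p-b)\big[\Psi(H(b\mid p),b)-A(b)\big],\qquad J(p,b)=\int_p^\infty\big(A(b)-A(\ell(s))\big)_+ds .$$
The first is the profit earned by beating copies. The second depends on the strategy only through $A$ and the lowest bids.

**Lemma 1.** *If $b$ is in the support of $H(\cdot\mid p)$, then $I(p,b)\ge J(p,b)$. If $b=\ell(s)$ for some $s$, then $I(p,b)\le J(p,b)$.*

*Proof.* Since $A\circ\ell$ is nondecreasing,
$$\begin{aligned}J(p,b)&=\sup_{s\ge p}\big[(s-p)A(b)-U(s)+U(p)\big]\\&=U(p)-(p-b)A(b)-\inf_{s\ge p}\big[U(s)-(s-b)A(b)\big].\end{aligned}$$
By (4), the infimum is nonnegative, and it vanishes if $b=\ell(s)$ with $s\ge p$. Also, $I(p,b)\le U(p)-(p-b)A(b)$, with equality on the support. In the remaining case, $b=\ell(s)$ with $s<p$, we have $H(b\mid p)=0$ and so $I(p,b)=0$. ∎

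Let $p<s$ be typical and let $b$ be in its support. Lemma 1 and (8) give
$$(s-p)\big(A(b)-A(\ell(s))\big)\le J(p,b)\le I(p,b)\le\tau p .\tag{10}$$
For $0<t<s$, let $b^*$ be the supremum of the bids of typical prices $p\le s-t$, or zero if there are none. Then $G(b^*)\ge F(s-t)$, while (10) gives $A(b^*)\le A(\ell(s))+\tau(s-t)/t$. Using (8), we obtain
$$A(\ell(s))\ge F_q(s-t)^{n-1}-\tau s/t,\tag{11}$$
and therefore
$$0\le\delta(s)\le(n-1)\big(F(s)-F(s-t)\big)+\tau\,(1+s/t).\tag{12}$$

The next lemma identifies the exact size of $\delta$. It is proved in Appendix B, by rescaling the equilibrium around one price and showing that only one limit is possible.

**Lemma 2.** *In the setting of Theorem 3, at every Lebesgue point $s>0$ of $f$,*
$$\sqrt m\,\delta(s)\longrightarrow\tfrac23\,(n-1)\,q_0\,F_{q_0}(s)^{n-2}\sqrt{2\sigma(s)f(s)} .$$

### 3.2 Proof of Theorem 3

**The second-price auction.** By (8), $|S^{\mathrm{II}}-S_\infty(q)|\le\tau\mu$. Conditional on any assignment of venues, expected revenue lies in $[0,n\mu]$, and it equals $R_\infty(q)$ if there is no collision. So $|R^{\mathrm{II}}-R_\infty(q)|\le n\tau\mu$.

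**Solver profits.** Let $\alpha_m=1-m^{-1/2}$ and $g_m(s)=\sqrt m\,(F(s)-F(\alpha_ms))$. Taking $t=s/\sqrt m$ in (12) gives
$$0\le(1-F)\sqrt m\,\delta\le(n-1)g_m+n^2(1-F).$$
We have $g_m(s)\to sf(s)$ almost everywhere, and
$$\int_0^\infty g_m=\frac{\mu}{\alpha_m}\longrightarrow\mu=\int_0^\infty sf(s)\,ds .$$
The generalized dominated convergence theorem therefore applies. With Lemma 2 and (6), it gives $\sqrt m\,nq\,(S^{\mathrm{II}}-S)\to C<\infty$. The integrand in (7) is positive almost everywhere on $\{f>0\}$, so $C>0$.

**Misallocation.** Let $(p,b)$ be an entrant's price and bid. All expectations in this paragraph are restricted to the event $p>0$. Put $w=G_q^{\,n-1}$ and $\beta(p)=\min\{b:G(b)\ge F(p)\}$. Then $\beta(p)\le p$, $w(\beta(p))=F_q(p)^{n-1}$, and $\beta(p)$ has the same distribution as $b$. Since $b$ is optimal, (8) gives
$$(p-b)\,w(b)\ge(p-\beta(p))\,w(\beta(p))-2\tau p .$$
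On taking expectations the payment terms cancel, leaving $\mathbf E[p\,w(b)]\ge\mathbf E[pF_q(p)^{n-1}]-2\tau\mu$. Using (8) once more,
$$V\ge nq\,\mathbf E[pF_q(p)^{n-1}]-3n\tau\mu .$$
The first term on the right is the expected highest entrant price under independence. It is at least $V^{\mathrm{II}}$, because sharing only reduces the number of distinct draws. Thus $0\le V^{\mathrm{II}}-V\le3n\tau\mu$.

Substituting these three estimates in (6) proves the theorem. ∎

## 4 Costly entry

Following [CKPD24], each solver now draws an independent entry cost with CDF $F_C$. It decides whether to enter before seeing its price. We assume that $F_C$ is continuous, with $F_C(0)=0$ and $F_C(c)>0$ for $c>0$. An *entry equilibrium* is a probability $q$ together with a bidding equilibrium such that $q=F_C(S)$. One exists by Appendix A.

In the independent model, $S_\infty$ is a decreasing polynomial on $[0,1]$. So $q=F_C(S_\infty(q))$ has a unique solution $q_\infty$, and it is positive. Let $\bar c=S_\infty(q_\infty)$.

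**Many venues.** Lower profits deter some solvers, but the user keeps part of the gain. The logic is the same as for an admission fee under heterogeneous entry costs [MoW11].

**Theorem 4.** *Fix $n$, $F$ and $F_C$, and suppose $F_C$ is differentiable at $\bar c$. Let $C$ be given by (7) with $q_0=q_\infty$. Along any entry equilibria with $m\to\infty$,*
$$R=R_\infty(q_\infty)+\frac{\theta C}{\sqrt m}+o(m^{-1/2}),\qquad \theta=\frac1{1+F_C'(\bar c)\,|S_\infty'(q_\infty)|}>0 .$$
*The second-price auction, with its own equilibrium entry, gives $R_\infty(q_\infty)+O(1/m)$.*

*Proof.* We have $q\ge q_{\min}:=F_C(\int\underline U\,dF)>0$. By Theorem 3, every limit point of $q$ solves the benchmark equation. So $\Delta:=q-q_\infty\to0$. Theorem 3 and the entry condition then give
$$S-\bar c=(S_\infty'(q_\infty)+o(1))\,\Delta-\frac{C+o(1)}{nq_\infty\sqrt m},\qquad \Delta=(F_C'(\bar c)+o(1))\,(S-\bar c).$$
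Solving these equations,
$$\Delta=-\frac{\theta F_C'(\bar c)\,C}{nq_\infty\sqrt m}+o(m^{-1/2}).$$
Differentiating (1) gives $R_\infty'(q)=nq|S_\infty'(q)|$. The coefficient of $m^{-1/2}$ in $R$ is therefore
$$C\big(1-\theta F_C'(\bar c)|S_\infty'(q_\infty)|\big)=\theta C .$$
For the second-price auction, $S^{\mathrm{II}}=S_\infty(q)+O(1/m)$ and $R^{\mathrm{II}}=R_\infty(q)+O(1/m)$ uniformly in $q$. The same computation gives $\Delta=O(1/m)$. ∎

**Many solvers.** If the venues are fixed and the pool of solvers grows, the polynomial entry rates of the independent model disappear. The leading terms no longer depend on $F$.

**Theorem 5.** *Fix $m$, $F$ and $F_C$, and suppose $F_C(c)/c$ has a positive finite limit as $c\downarrow0$. Along any entry equilibria with $n\to\infty$, the expected number of entrants is*
$$k^*=nq=m(\log n-\log\log n)+O(1).$$

*Proof.* Let $\pi=(1-q/m)^{n-1}$. By (3) and (4),
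$$\pi\int\max_{b\ge0}(p-b)F(b)^{m-1}\,dF(p)\le S\le\pi\mu .$$
The integral is positive and independent of $n$. Since $F_C(c)=\Theta(c)$ on $(0,\mu]$, we get $k^*=\Theta(n\pi)$. The bound $\pi\le e^{-k^*/(2m)}$ then forces $k^*=O(\log n)$, so $\log\pi=-k^*/m+o(1)$. Thus $\log k^*+k^*/m=\log n+O(1)$, which gives the claim. ∎

## 5 Model extensions

**Price floors.** Suppose $F$ is regular in the following sense: $F(0)=0$, $f$ is continuous and positive on an interval $(0,\bar p)$ and zero beyond it, and $p-(1-F(p))/f(p)$ is strictly increasing there with root $r$. Myerson's theorem [Mye81] applies to independent prices and any given set of entrants. It says that the second-price auction with reserve $r$ maximizes expected revenue among incentive compatible, individually rational mechanisms. Let $\mathrm{OPT}$ be this revenue, averaged over the set of entrants.

**Corollary.** *Fix $n$, $q$ and a regular $F$ with finite mean. There is $c>0$ such that the following holds for all large $m$. Every equilibrium of the Dutch auction with minimum bid $r$ pays the user at least $c/\sqrt m$ more, in expectation, than any dominant-strategy, ex post individually rational mechanism.*

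*Proof.* Conditional on no collision, such a mechanism earns at most $\mathrm{OPT}$. Otherwise, individual rationality limits it to $n\mu$. Its revenue is therefore at most $\mathrm{OPT}+n\tau\mu$.

The Dutch auction with floor $r$ is our model with prices $(p-r)_+$, plus a payment of $r$ whenever someone bids. The probability of a bid is within $\tau$ of its value under independence. By Theorem 3, the revenue is $\mathrm{OPT}+C_r/\sqrt m+o(m^{-1/2})$ for some $C_r>0$. The error is uniform over equilibria, because Theorem 3 applies to every sequence of them. ∎

**Costly effort.** In [CKPD24], effort $e$ can be read as taking the best of $e$ draws. With shared venues this would mean connecting to $e$ venues. A solver's best price would then carry information about its other venues, which rivals may also use. The function $A$ would depend on the solver's own price, and our proofs do not cover that case.

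## 6 Conclusion

Independence is a fragile assumption for the Dutch auction in an intent market. A $1/m$ chance that two solvers share a venue forces them to randomize. For a fixed number of potential solvers, this transfers order $1/\sqrt m$ from solvers to the user and loses only $O(1/m)$ of surplus. A planner who weighs the congestion costs of [CKPD24] should also count this competitive benefit of crowding.

Our results concern symmetric equilibria, and we have not shown that the equilibrium is unique. The expansion in Theorem 3 is for fixed $n$ and $F$, and Theorem 2 shows that its ranking can fail at a given $m$. It remains open what happens when solvers at a common venue have close but unequal prices, or when they choose their venues.

## A Existence of equilibrium

Condition on the number of entrants at each venue. This expresses each $A_j(b)$ as a polynomial in
$$a_i(b)=F(0)+\int H(b\mid p)^if(p)\,dp,\qquad i=1,\dots,n-1,\tag{13}$$
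with nonnegative coefficients that are continuous in $q$.

Let $\mathcal K$ be the set of tuples $a$ of continuous nondecreasing functions on $[0,\infty)$ with $F\le a_i\le1$. It is nonempty, closed and convex in the supremum norm. For $a\in\mathcal K$, define the $A_j$ by these polynomials. Then (2) and (3) hold, $\Psi\le1$, and $\Psi$ is nondecreasing in $b$. For $p$ with $\underline U(p)>0$, define $U$, $\eta$ and $H$ by (4) and (5). Note that $U\ge\underline U$.

**The candidate strategy.** The value $\eta=\eta(p,b)$ is the unique solution of
$$\Psi(\eta,b)=\min\Big\{\Psi(1,b),\ \frac{U(p)}{\max\{U(p),\,p-b\}}\Big\}.\tag{14}$$
By (2), it is jointly continuous in $(a,q,p,b)$. It vanishes at a maximizer in (4), and equals one for $b\ge p-U(p)$. So $H$ is jointly continuous, and $H(\cdot\mid p)$ is an atomless CDF on $[0,p]$.

By construction, $(p-b)\Psi(H(b\mid p),b)\le U(p)$ for all $b$. If $H(b\mid p)<\eta(p,b)$, then $H(\cdot\mid p)$ is constant near $b$. Thus almost every bid satisfies $H(b\mid p)=\eta(p,b)<1$, and such a bid attains $U(p)$. Consequently, $H$ is an equilibrium whenever (13) returns the tuple $a$ we started from.

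**Compactness.** Fix $p$, write $U=U(p)$, and let $0<t<\underline U(p)/2$. Suppose $H(b\mid p)=\eta(p,b')<1$ with $b'\ge b$. Then $p-b'\ge U$ and $\Psi(H(b\mid p),b')=U/(p-b')$. Also,
$$\Psi(H(b+t\mid p),b')\le\Psi(H(b+t\mid p),b'+t)\le\frac U{p-b'-t}.$$
Subtracting and using (2),
$$H(b+t\mid p)^{n-1}-H(b\mid p)^{n-1}\le\frac{2t}{\gamma\,\underline U(p)} .$$
This also holds trivially when $H(b\mid p)=1$.

The bound does not depend on $a$ or $b$. By dominated convergence, the functions returned by (13) are uniformly equicontinuous. They lie between $F$ and $1$, and $F\to1$ at infinity, so they form a relatively compact subset of $\mathcal K$. Dominated convergence and this compactness also make the map on $\mathcal K$ continuous. Schauder's theorem gives a fixed point.

For an entry equilibrium, add a coordinate $q\in[q_{\min},1]$, where $q_{\min}=F_C(\int\underline U\,dF)$, and update it to $F_C(\int U\,dF)$. This update is continuous because $U(p)\le p$. Since $\gamma$ is bounded below on this interval, the same argument applies. ∎

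## B The local limit

If $f(s)=0$, take $t=T/\sqrt m$ in (12). This gives $\limsup\sqrt m\,\delta(s)\le n^2s/T$ for every $T>0$, which proves Lemma 2 in this case.

Now fix a Lebesgue point $s$ with $f(s)>0$. Then $F(0)<F(s)<1$ and $\sigma(s)>0$. Put
$$\varepsilon=\sqrt{\frac{2\sigma(s)}{mf(s)}},\qquad \kappa=(n-1)\,q_0\,F_{q_0}(s)^{n-2}f(s).$$
Note that $\omega=\tau/\varepsilon^2$ does not depend on $m$. Define the *rank* of a bid and the rescaled lowest bid by
$$x(b)=\frac{G(b)-F(s)}{f(s)\,\varepsilon},\qquad L_m(v)=x\big(\ell(s+\varepsilon v)\big).$$
By (8), $A(b)$ is within $\omega\varepsilon^2$ of $(F_q(s)+qf(s)\varepsilon x(b))^{n-1}$, which is increasing in the rank. In particular, uniformly over bounded ranks,
$$A(b)=F_q(s)^{n-1}+\kappa\varepsilon\,x(b)+o(\varepsilon).\tag{15}$$
By (8) and (15), Lemma 2 follows once we show that $L_m(0)\to-2/3$.

**Step 1: bids stay local.** Fix $v$ and let $r=s+\varepsilon v$. We use three bounds.

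- Prices above $r$ bid above $\ell(r)$, so $G(\ell(r))\le F(r)$. Hence $L_m(v)\le v+o(1)$.
- Inequality (11) at $r$, with $t=\varepsilon$, gives $L_m(v)\ge v-1-\omega s/\kappa-o(1)$.
- By (10), every bid $b$ of a typical price $p\le r$ has $A(b)\le A(\ell(r+\varepsilon))+\omega\varepsilon r$. Hence $x(b)\le v+1+\omega s/\kappa+o(1)$.

Set $K=2+\omega s/\kappa$. For each fixed $v$ and all large $m$,
$$|L_m(v)-v|\le K,\quad\text{and typical prices }p\le s+\varepsilon v\text{ bid ranks at most }v+K.\tag{16}$$
By Helly's theorem, every subsequence has a further subsequence along which $L_m$ converges pointwise. The limit $L$ is nondecreasing and satisfies $|L(v)-v|\le K$. We work along such a subsequence, and define
$$D(u,x)=\int_u^\infty(x-L(v))_+\,dv,\qquad \widehat H(u,x)=\min\{1,2D(u,x)\}.$$

**Step 2: the shape of the mixed strategy.** By (12), $\delta\to0$ pointwise. So for $r=s+\varepsilon v$ with $v$ fixed,
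$$U(r)=\int_0^r(B-\delta)\longrightarrow\int_0^sF_{q_0}^{\,n-1}.$$
Together with (15), this gives $\ell(r)=r-U(r)/A(\ell(r))\to s-\sigma(s)$. By (16), bids of bounded rank lie between two such lowest bids. They therefore converge uniformly to $s-\sigma(s)$.

Let $p=s+\varepsilon u$ be typical. Equations (9) and (15) now give, uniformly for bounded $u$ and $x(b)$,
$$I(p,b)=\tfrac12\kappa\varepsilon^2\big(H(b\mid p)+o(1)\big),\qquad J(p,b)=\kappa\varepsilon^2\big(D(u,x(b))+o(1)\big).$$
For the second formula we used (16): after rescaling, the integrand of $J$ vanishes outside a bounded range of $v$.

Lemma 1 thus gives $H(b\mid p)\ge2D(u,x(b))-o(1)$ on the support. If $b$ is off the support and $H(b\mid p)<1$, move up to the next support point. This leaves $H$ unchanged, does not decrease $D$, and keeps the rank bounded by (16). Using also the second half of Lemma 1, we obtain
$$\begin{aligned}H(b\mid p)&\ge\widehat H(u,x(b))-o(1)&&\text{for all }b,\\ H(b\mid p)&=\widehat H(u,x(b))+o(1)&&\text{for }b\text{ in the range of }\ell,\end{aligned}\tag{17}$$
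again uniformly for bounded $u$ and $x(b)$.

**Step 3: counting bids.** Given $x\in\mathbf R$, choose bids $b_m$ with $x(b_m)\to x$. This is possible because $G$ is continuous and runs from $F(0)$ to $1$. Take $W>|x|+K+1$. By (16), for large $m$, typical prices below $s-\varepsilon W$ bid below $b_m$ and those above $s+\varepsilon W$ bid above it. So
$$G(b_m)=F(s-\varepsilon W)+\varepsilon\int_{-W}^WH(b_m\mid s+\varepsilon u)\,f(s+\varepsilon u)\,du,$$
and hence
$$\int_{-W}^WH(b_m\mid s+\varepsilon u)\,\frac{f(s+\varepsilon u)}{f(s)}\,du\longrightarrow x+W .$$
The weight $f(s+\varepsilon u)/f(s)$ tends to one in $L^1[-W,W]$, because $s$ is a Lebesgue point. Prices that are not typical carry no weight.

Note that $\widehat H(u,x)=1$ for $u\le x-K-1$, and $\widehat H(u,x)=0$ for $u\ge x+K$. Therefore
$$\Gamma(x):=\int_{\mathbf R}\big(\widehat H(u,x)-\mathbf 1\{u<x\}\big)\,du=\int_{-W}^W\widehat H(u,x)\,du-(x+W).$$
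The first line of (17) gives $\Gamma(x)\le0$ for all $x$. The second line, with $b_m=\ell(s+\varepsilon v)$, gives $\Gamma(L(v))=0$ for all $v$. These conditions determine $L$.

**Lemma 3.** *Let $L$ be nondecreasing with $L(v)-v$ bounded, and define $D$, $\widehat H$ and $\Gamma$ as above. If $\Gamma\le0$ everywhere and $\Gamma(L(v))=0$ for all $v$, then $L(v)=v-2/3$.*

*Proof.* Let $\lambda(x)=\sup\{v:L(v)<x\}$. By Fubini's theorem,
$$D(u,x)=\int_{-\infty}^x(\lambda(y)-u)_+\,dy .$$
The function $\Gamma$ is continuous, so it vanishes on the closure of the range of $L$. Each complementary interval is bounded, and $\lambda$ is constant on it. There $D(u,\cdot)$ is affine, so $\Gamma$ is concave. Since $\Gamma$ vanishes at both endpoints, it is nonnegative on the interval. Hence $\Gamma\equiv0$.

Differentiating this identity gives, for almost every $x$,
$$\int2(\lambda(x)-u)_+\,\mathbf 1\{D(u,x)<\tfrac12\}\,du=1 .$$
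On $u\le\lambda(x)$, the function $D(\cdot,x)$ decreases strictly and continuously from $\infty$ to $0$. Let $u^*$ be the point where it equals $1/2$. The integral is then $(\lambda(x)-u^*)^2$, so $u^*=\lambda(x)-1$. The equation $D(u^*,x)=1/2$ becomes
$$x=M(\lambda(x)),\qquad M(v):=\frac12+\int_{v-1}^vL(y)\,dy .$$

The function $M$ is nondecreasing. For almost every $x<L(v)$ we have $x=M(\lambda(x))\le M(v)$. For almost every $x>L(v)$ we have $x=M(\lambda(x))\ge M(v)$. So $L=M$. Equivalently, the bounded function $g(v)=L(v)-v$ satisfies
$$g(v)=\int_{v-1}^vg(y)\,dy .$$

Such a function is constant. This is a special case of the Choquet–Deny theorem, and can be seen directly. Let $\chi_j$ be the density of a sum of $j$ independent uniform variables on $[0,1]$. Then $g=g*\chi_j$. Since $\chi_j$ is unimodal and $\|\chi_j\|_\infty\to0$,
$$|g(v+t)-g(v)|\le2|t|\,\|g\|_\infty\|\chi_j\|_\infty\longrightarrow0 .$$

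Thus $L(v)=v-c$ for a constant $c$, and $\widehat H(u,x)=\min\{1,(x+c-u)_+^2\}$. Finally,
$$0=\Gamma(0)=c-\int_0^1(1-y^2)\,dy=c-\tfrac23 .$$
This proves Lemma 3. ∎

Every subsequential limit is therefore $L(v)=v-2/3$. Hence $L_m(0)\to-2/3$, which proves Lemma 2. ∎

## C Concentrated prices

We prove the third claim of Theorem 2. Fix $n,m\ge3$ and $q<1$. Let venue prices be distributed as $1+tZ$, where $Z$ has a density on $[0,1]$, and let $t\downarrow0$. Write $N$ for the number of entrants.

A bid of zero wins if no rival enters, so $U(p)\ge(1-q)^{n-1}p$. Therefore
$$nqS\ge\Pr(N=1)\,(1+t\,\mathbf EZ).$$
Since $U$ is 1-Lipschitz, the right side of (14) is Lipschitz in $p\ge1$ with constant $2(1-q)^{1-n}$. By (2) and (5),
$$\sup_b|H(b\mid p)-H(b\mid p')|\longrightarrow0,$$
uniformly over equilibria and typical $p,p'\in[1,1+t]$.

Given the entrants and their prices, each entrant therefore wins with probability $1/N+o(1)$. These probabilities sum to one, so $V=\Pr(N\ge1)(1+t\,\mathbf EZ)+o(t)$. Let $Z_{(2)}$ be the second-highest value of $Z$ among entrants. Then
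$$R\le\Pr(N\ge2)\,(1+t\,\mathbf EZ)+o(t),\qquad R^{\mathrm{II}}=\Pr(N\ge2)\,\big(1+t\,\mathbf E[Z_{(2)}\mid N\ge2]\big).$$

It remains to choose $Z$ and $q$ with $\mathbf E[Z_{(2)}\mid N\ge2]>\mathbf EZ$. Both sides are continuous in $q$ and weakly continuous in the law of $Z$. It is therefore enough to check the strict inequality for $q=1$ and a two-point distribution.

Let $Z=0$ with probability $\alpha$, and $Z=1$ otherwise. Then $\Pr(Z_{(2)}=0)=\rho\alpha+O(\alpha^2)$, where $\rho$ is the probability that some venue hosts at least $n-1$ solvers. Since $n,m\ge3$, we have $\rho<1$. For small $\alpha$ it follows that $\mathbf EZ_{(2)}>1-\alpha=\mathbf EZ$. ∎
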